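\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\tr}[1]{\mathrm{tr}[#1]}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\Re}{\mathbb{R}}

\newtheorem{prop}{Proposition}
\newtheorem{assump}[prop]{Assumption}
\newtheorem{remark}[prop]{Remark}

\title{\LARGE\bf A Short Stability Proof for Robust Adaptive\\
Geometric Tracking Controls on \SO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of T.~Lee's stability results for adaptive and robust adaptive attitude tracking of a fully actuated rigid body with an unknown, constant inertia matrix. The controllers are unchanged, and the three conditions on their gains are replaced by one weaker inequality. Under that inequality and without disturbances, the zero equilibrium is stable, the errors are uniformly bounded, and the attitude error vector tends to zero. The angular velocity error also tends to zero if the commanded angular velocity and acceleration are bounded. This hypothesis is implicit in the original proof, and an example shows that it cannot be omitted. For disturbances with a known bound, the errors of the robust controller are uniformly ultimately bounded from every initial condition, for all positive values of its leakage and smoothing parameters.
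\end{abstract}

\section{Introduction}

Spacecraft and aerial vehicles must often follow an attitude command while their mass distribution is uncertain and external moments act on them. Adaptive control has long been used for this task~\cite{Kod,Wen}.

The attitudes of a rigid body form the compact manifold $\SO$, on which continuous state feedback cannot make one attitude globally asymptotically stable~\cite{Bhat}. Geometric controllers work with rotation matrices directly, and they feed back the gradient of an error function~\cite{Bullo}. Since this gradient vanishes at several attitudes, it controls the error function only locally, and that complicates the stability analysis.

Lee~\cite{Lee} proposed two such controllers that estimate the inertia matrix online. His main results are asymptotic tracking without disturbances \cite[Prop.~4]{Lee} and boundedness with disturbances \cite[Prop.~8]{Lee}. The proofs use bounds found by symbolic computation, four comparison matrices, three conditions on the gains, and nested sublevel sets. Later analyses of related controllers also absorb a mixed attitude--velocity term into a comparison matrix~\cite{Good,LCE,Thapa}. The earlier design of Sanyal et al.~\cite{Sanyal} admits a direct Lyapunov argument, but its control input contains the derivative of the attitude error vector, which Lee's does not.

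In this paper, both of Lee's results are proved without symbolic computation, comparison matrices, or a restriction to a neighborhood of the command. There are three steps.
\begin{itemize}
\item The error function and its gradient are written as sums over three unit vectors. The bounds we need then follow from the triangle and Cauchy--Schwarz inequalities.
\item The weight of the error function in the Lyapunov function is raised from $k_R$ to $k_R+ck_\Omega$. The mixed term cancels, and the single inequality $c\lambda_M\tr{G}<2k_\Omega$ makes the function both positive definite and, without disturbances, nonincreasing.
\item With disturbances, the error function is bounded by a constant instead of by its gradient. This gives a linear differential inequality on the whole state space.
\end{itemize}
The individual devices have earlier sources. The vector form of the gradient appears in~\cite{Sanyal}. Lyapunov functions with a cross term were used for adaptive attitude tracking by Koditschek~\cite{Kod}, and the raised weight was used for quaternion feedback by Wen and Kreutz-Delgado~\cite{Wen}. The treatment of the leakage term is standard~\cite{Ioannou}, and the estimates for the adaptive and robust terms are those of~\cite{Lee}. Our contribution is to combine them so that the rest of the original argument becomes unnecessary. As in the proof in~\cite{Lee}, convergence of the angular velocity error uses a bounded command velocity and acceleration. All comments on~\cite{Lee} refer to its arXiv text.

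Section~II sets up the model, and Section~III contains the results and their proofs. Section~IV gives examples that clarify the hypotheses.

\section{Attitude Dynamics}

The attitude $R\in\SO$ and the body angular velocity $\Omega\in\Re^3$ satisfy
\begin{equation}
J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega .
\label{eq:dyn}
\end{equation}
Here $J$ is a constant, symmetric, positive definite matrix, $u$ is the control moment, and $\Delta$ is a disturbance. We allow $\Delta$ to depend measurably on time and continuously on the state. Solutions are absolutely continuous, and differential relations hold almost everywhere.

We write $\hat xy=x\times y$, and $\vee$ is the inverse of $x\mapsto\hat x$. For $x,y\in\Re^3$ and $Q\in\SO$,
\begin{equation}
(x\times y)^\wedge=yx^T-xy^T,\qquad Q^T\hat xQ=(Q^Tx)^\wedge .
\label{eq:hat}
\end{equation}
The standard basis of $\Re^3$ is $e_1,e_2,e_3$, and $\|\cdot\|_F$ is the Frobenius norm. The only stability lemma that we quote is Barbalat's: if $f$ and $\dot f$ are bounded on $[t_0,\infty)$ and $\int_{t_0}^\infty\|f\|^2dt<\infty$, then $f(t)\to0$ \cite[Lemma~3.2.5]{Ioannou}.

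\section{Tracking Control on \SO}

Fix a smooth command $R_d(t)\in\SO$, with $\dot R_d=R_d\hat\Omega_d$.

\subsection{Error Variables and Their Dynamics}

Let $G=\mathrm{diag}[g_1,g_2,g_3]$ with $g_i>0$, and put $\gamma=\tr{G}$ and $Q=R_d^TR$. As in~\cite{Lee}, define
\begin{gather*}
\Psi=\tfrac12\tr{G(I-Q)},\qquad e_R=\tfrac12(GQ-Q^TG)^\vee,\\
e_\Omega=\Omega-Q^T\Omega_d,\qquad
\alpha_d=-\hat\Omega Q^T\Omega_d+Q^T\dot\Omega_d .
\end{gather*}
For a symmetric matrix $A$, write $Y(A)=A\alpha_d+\Omega\times A\Omega$. Differentiating $e_\Omega=\Omega-R^TR_d\Omega_d$ and using $\hat\Omega_d\Omega_d=0$ gives $\dot e_\Omega=\dot\Omega-\alpha_d$. Hence
\begin{equation}
J\dot e_\Omega=u+\Delta-Y(J).
\label{eq:eW}
\end{equation}

\begin{prop}\label{prop:geo}
The following hold on all of $\SO$:
\begin{itemize}
\item[(i)] $0\le\Psi\le\gamma$, and $\Psi=0$ only at $Q=I$;
\item[(ii)] $\|e_R\|^2\le\gamma\Psi$;
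\item[(iii)] $\dot\Psi=e_R\cdot e_\Omega$ and $\|\dot e_R\|\le\frac\gamma2\|e_\Omega\|$.
\end{itemize}
\end{prop}

\begin{proof}
Let $r_i=Q^Te_i$. These are unit vectors, and $GQ=\sum_i g_ie_ir_i^T$. By \eqref{eq:hat},
\begin{align*}
\Psi&=\tfrac12\textstyle\sum_i g_i(1-r_i\cdot e_i)
     =\tfrac14\sum_i g_i\|r_i-e_i\|^2,\\
e_R&=\tfrac12\textstyle\sum_i g_i\,r_i\times e_i
     =\tfrac12\sum_i g_i\,(r_i-e_i)\times e_i .
\end{align*}
The first line gives (i). The second gives $\|e_R\|\le\frac12\sum_ig_i\|r_i-e_i\|$, and (ii) follows by Cauchy--Schwarz. Next, $\dot Q=Q\hat\Omega-\hat\Omega_dQ=Q\hat e_\Omega$, so $\dot r_i=r_i\times e_\Omega$. Therefore
\[
\dot\Psi=-\tfrac12\textstyle\sum_ig_i\,e_i\cdot(r_i\times e_\Omega)=e_R\cdot e_\Omega,
\]
and $\|\dot e_R\|\le\frac12\sum_ig_i\|\dot r_i\|\le\frac\gamma2\|e_\Omega\|$.
\end{proof}

\subsection{Adaptive Tracking}

Let $\bar J$ be a symmetric estimate of $J$, and let $\tilde J=J-\bar J$. The error state is $(Q,e_\Omega,\tilde J)$, and the \emph{zero equilibrium} is $(I,0,0)$. The errors are \emph{uniformly bounded} if solutions starting in any compact set stay in a compact set that does not depend on the initial time $t_0$. They are \emph{uniformly ultimately bounded} if these solutions enter and remain in one fixed compact set, after a delay that depends only on the initial set.

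\begin{assump}\label{as:gain}
An upper bound $\lambda_M$ on the eigenvalues of $J$ is known. The gains $k_R,k_\Omega,k_J,c$ are positive, and
\begin{equation}
\kappa:=k_\Omega-\tfrac12c\lambda_M\gamma>0 .
\label{eq:gain}
\end{equation}
\end{assump}

One of the three conditions in~\cite{Lee} is $c<\sqrt2k_\Omega/(\lambda_M\gamma)$, which implies \eqref{eq:gain}. Thus every choice of gains allowed there is allowed here.

With $e_A=e_\Omega+ce_R$, the adaptive controller of~\cite{Lee} is
\begin{gather}
u=-k_Re_R-k_\Omega e_\Omega+Y(\bar J),\qquad \dot{\bar J}=k_JS,
\label{eq:ad}\\
S=\tfrac12\big(-\alpha_de_A^T-e_A\alpha_d^T
 +\Omega\Omega^T\hat e_A-\hat e_A\Omega\Omega^T\big).\nonumber
\end{gather}
The matrix $S$ is the symmetric part of $-e_A\alpha_d^T-(e_A\times\Omega)\Omega^T$. So $\bar J$ stays symmetric, and
\begin{equation}
\tr{\tilde JS}=-e_A\cdot\tilde J\alpha_d-(e_A\times\Omega)\cdot\tilde J\Omega
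=-e_A\cdot Y(\tilde J).
\label{eq:adj}
\end{equation}

\begin{prop}\label{prop:ad}
Let Assumption~\ref{as:gain} hold, let $\Delta=0$, and apply \eqref{eq:ad}. Then every solution exists for all $t\ge t_0$, the zero equilibrium is stable, the errors are uniformly bounded, and $e_R\to0$. If $\Omega_d$ and $\dot\Omega_d$ are bounded, then also $e_\Omega\to0$.
\end{prop}

\begin{proof}
Put $k=k_R+ck_\Omega$ and
\begin{equation}
\V=\tfrac12e_\Omega\cdot Je_\Omega+c\,e_R\cdot Je_\Omega+k\Psi
 +\tfrac1{2k_J}\|\tilde J\|_F^2 .
\label{eq:V}
\end{equation}
Completing the square gives $\V=\U+k\Psi-\frac{c^2}2e_R\cdot Je_R$, where
\[
\U=\tfrac12e_A\cdot Je_A+\tfrac1{2k_J}\|\tilde J\|_F^2 .
\]
By Proposition~\ref{prop:geo}(ii) and \eqref{eq:gain}, we have $\frac{c^2}2e_R\cdot Je_R\le\frac{c^2}2\lambda_M\gamma\Psi\le ck_\Omega\Psi$. Hence
\begin{equation}
\U+k_R\Psi\le\V\le\U+k\Psi .
\label{eq:sand}
\end{equation}
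So $\V$ is a continuous, nonnegative function of the error state alone. It vanishes only at the zero equilibrium, and its sublevel sets are compact.

Along solutions,
\begin{equation}
\dot\V=e_A\cdot J\dot e_\Omega-\tfrac1{k_J}\tr{\tilde J\dot{\bar J}}
 +k\,e_R\cdot e_\Omega+c\,\dot e_R\cdot Je_\Omega .
\label{eq:dV}
\end{equation}
By \eqref{eq:eW} and \eqref{eq:ad},
\begin{equation}
J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega-Y(\tilde J).
\label{eq:cl}
\end{equation}
By \eqref{eq:adj}, the terms in $Y(\tilde J)$ cancel, so the first two terms of \eqref{eq:dV} add up to
\[
-ck_R\|e_R\|^2-k_\Omega\|e_\Omega\|^2-k\,e_R\cdot e_\Omega .
\]
The third term of \eqref{eq:dV} cancels the mixed term. The fourth is at most $\frac12c\lambda_M\gamma\|e_\Omega\|^2$ by Proposition~\ref{prop:geo}(iii). Therefore
\begin{equation}
\dot\V\le-ck_R\|e_R\|^2-\kappa\|e_\Omega\|^2 .
\label{eq:diss}
\end{equation}

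Every sublevel set of $\V$ is thus positively invariant. This gives existence for all $t\ge t_0$, stability, and uniform boundedness. Integrating \eqref{eq:diss} shows that $e_R$ and $e_\Omega$ are square integrable. Since $\dot e_R$ is bounded by Proposition~\ref{prop:geo}(iii), Barbalat's lemma gives $e_R\to0$. If $\Omega_d$ and $\dot\Omega_d$ are bounded, so are $\Omega$ and $\alpha_d$. Then $\dot e_\Omega$ is bounded by \eqref{eq:cl}, and $e_\Omega\to0$ in the same way.
\end{proof}

\begin{remark}
As in \cite[Prop.~4]{Lee}, the conclusion concerns $e_R$, which also vanishes at certain half turns. We do not claim that $R-R_d\to0$ from every initial condition.
\end{remark}

\subsection{Robust Adaptive Tracking}

\begin{assump}\label{as:dist}
A constant $\delta>0$ with $\|\Delta\|\le\delta$ is known.
\end{assump}

For $\sigma,\epsilon>0$, the robust controller of~\cite{Lee} is
\begin{equation}
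\begin{gathered}
u=-k_Re_R-k_\Omega e_\Omega+Y(\bar J)+v,\\
v=-\frac{\delta^2e_A}{\delta\|e_A\|+\epsilon},\qquad
\dot{\bar J}=k_J(S-\sigma\bar J).
\end{gathered}
\label{eq:rob}
\end{equation}
We keep the function $\V$ of \eqref{eq:V}, and we set
\[
\eta=\epsilon+\frac\sigma2\|J\|_F^2,\qquad
\tau=\max\Big\{\frac{c\lambda_M}{k_R},\frac{\lambda_M}\kappa,
 \frac1{\sigma k_J}\Big\}.
\]

\begin{prop}\label{prop:rob}
Let Assumptions~\ref{as:gain} and~\ref{as:dist} hold, and apply \eqref{eq:rob} with any $\sigma,\epsilon>0$. Then every solution exists for all $t\ge t_0$ and satisfies
\begin{equation}
\V(t)\le e^{-(t-t_0)/\tau}\V(t_0)+k\gamma+\tau\eta .
\label{eq:glob}
\end{equation}
In particular, $e_R$, $e_\Omega$, and $\tilde J$ are uniformly bounded and uniformly ultimately bounded.
\end{prop}

\begin{proof}
Now $J\dot e_\Omega$ gains the term $\Delta+v$, and $\dot{\bar J}$ gains the term $-k_J\sigma\bar J$. By \eqref{eq:dV}, the right side of \eqref{eq:diss} gains $e_A\cdot(\Delta+v)+\sigma\tr{\tilde J\bar J}$. We have
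\begin{gather*}
e_A\cdot(\Delta+v)\le\delta\|e_A\|
 -\frac{\delta^2\|e_A\|^2}{\delta\|e_A\|+\epsilon}
 =\frac{\epsilon\,\delta\|e_A\|}{\delta\|e_A\|+\epsilon}\le\epsilon,\\
2\,\tr{\tilde J\bar J}=\|J\|_F^2-\|\tilde J\|_F^2-\|\bar J\|_F^2 .
\end{gather*}
Consequently
\begin{gather}
\dot\V\le-\D+\eta,\label{eq:diss2}\\
\D:=ck_R\|e_R\|^2+\kappa\|e_\Omega\|^2+\tfrac\sigma2\|\tilde J\|_F^2 .\nonumber
\end{gather}
Since $\frac12e_A\cdot Je_A\le\lambda_M(c^2\|e_R\|^2+\|e_\Omega\|^2)$, a termwise comparison gives $\U\le\tau\D$. By \eqref{eq:sand},
\begin{equation}
\V\le\tau\D+k\Psi .
\label{eq:VD}
\end{equation}
As $\Psi\le\gamma$ everywhere, it follows that $\dot\V\le-(\V-k\gamma-\tau\eta)/\tau$. Integration gives \eqref{eq:glob} on the interval of existence. The remaining claims follow because the sublevel sets of $\V$ are compact.
\end{proof}

This completes the proof of the two main results of~\cite{Lee}. Proposition~\ref{prop:rob} needs neither small $\sigma,\epsilon$ nor a small initial error.

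The proof in~\cite{Lee} also ends with a finer estimate near the zero equilibrium. An estimate of that kind follows from the same two inequalities, \eqref{eq:diss2} and \eqref{eq:VD}. Let $h_1=\min_{i\ne j}(g_i+g_j)$.

\begin{prop}\label{prop:loc}
In the setting of Proposition~\ref{prop:rob}, let $0<\psi<h_1$ and
\[
\tau_\psi=\tau+\frac{k}{ck_R(h_1-\psi)}.
\]
If $\tau_\psi\eta<k_R\psi$ and $\V(t_0)<k_R\psi$, then for all $t\ge t_0$,
\begin{equation}
\V(t)\le\tau_\psi\eta+e^{-(t-t_0)/\tau_\psi}\big(\V(t_0)-\tau_\psi\eta\big).
\label{eq:loc}
\end{equation}
\end{prop}

\begin{proof}
Write $Q=\exp(\theta\hat n)=I+\sin\theta\,\hat n+(1-\cos\theta)\hat n^2$ with $\|n\|=1$. Then $\Psi=\frac h2(1-\cos\theta)$, where $h=\gamma-n\cdot Gn\ge h_1$. Proposition~\ref{prop:geo}(iii), applied to the curve $\theta\mapsto\exp(\theta\hat n)$, gives $e_R\cdot n=\frac h2\sin\theta$. Hence
\begin{equation}
\|e_R\|^2\ge\tfrac14h^2\sin^2\theta=\Psi(h-\Psi)\ge\Psi(h_1-\Psi).
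\label{eq:grad}
\end{equation}
As long as $\V\le k_R\psi$, we have $\Psi\le\psi$ by \eqref{eq:sand}, and so $\Psi\le\|e_R\|^2/(h_1-\psi)$. Then \eqref{eq:VD} gives $\V\le\tau_\psi\D$, and \eqref{eq:diss2} integrates to \eqref{eq:loc}. The right side of \eqref{eq:loc} is at most $\max\{\V(t_0),\tau_\psi\eta\}<k_R\psi$. Thus $\V$ never reaches $k_R\psi$, and \eqref{eq:loc} holds for all time.
\end{proof}

\begin{remark}
Relations of the type \eqref{eq:grad} are known; see \cite[Lemma~III.1]{LCE} for $G=I$, and~\cite{Berkane} for weighted error functions. If $k_J\ge1/\sigma$ and the other gains are fixed, then $\tau_\psi$ stays bounded as $\sigma,\epsilon\to0$. The ultimate bound in \eqref{eq:loc} is then $O(\sigma+\epsilon)$. For any $k_J$ and any initial condition, integrating \eqref{eq:diss2} gives
\[
\limsup_{T\to\infty}\frac1T\int_{t_0}^{t_0+T}
 \big(ck_R\|e_R\|^2+\kappa\|e_\Omega\|^2\big)\,dt\le\eta .
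\]
\end{remark}

\section{Analytical Examples}

The examples below are not used in the proofs. They explain where our statements and arguments differ from those of~\cite{Lee}.

\emph{(i) A hypothesis on the command is needed.} The statement of \cite[Prop.~4]{Lee} does not mention bounds on $\Omega_d$ and $\dot\Omega_d$, but its proof uses them to bound $\dot e_\Omega$. We show that $e_\Omega\to0$ can fail for a smooth command, even with $\Omega_d$ bounded.

Apply \eqref{eq:ad} with $J=I$, $k_J=1$, $\Delta=0$, and any gains satisfying Assumption~\ref{as:gain}. Let $\Omega_d=\phi(t)e_3$ with $\phi(0)=0$. Start from $R=R_d=I$, $\Omega=0$, and $\tilde J=\frac12e_3e_3^T$. The motion is a rotation about $e_3$, with $e_A=se_3$, $\tilde J=pe_3e_3^T$, and $\alpha_d=\dot\phi e_3$. Equations \eqref{eq:ad} and \eqref{eq:cl} give
\[
\dot s=-\dot\phi\,p+f,\qquad \dot p=\dot\phi\,s,
\]
where $f=e_3\cdot(c\dot e_R-k_Re_R-k_\Omega e_\Omega)$. Since $\V(t)\le\V(0)=\frac18$, we have $|f|\le M$ for a constant $M>0$ independent of $\phi$. The function $y=p\cos\phi-s\sin\phi$ satisfies $y(0)=\frac12$ and $\dot y=-f\sin\phi$.

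Choose a smooth $\phi$ with values in $[0,\frac\pi2]$ that equals $\frac\pi2$ at each positive integer and vanishes outside a set of measure at most $1/(4M)$. Then $y\ge\frac14$ for all time, so $s\le-\frac14$ at each positive integer. As $e_R\to0$, we obtain $\limsup_{t\to\infty}\|e_\Omega\|\ge\frac14$.

\emph{(ii) The printed gain conditions.} The comparison matrix $W_2$ of~\cite{Lee} is positive definite exactly when
\[
0<c<\frac{4k_Rk_\Omega}{k_\Omega^2+2\sqrt2\,k_R\lambda_M\gamma}.
\]
The conditions printed there do not imply this. For $J=I$, $G=\mathrm{diag}[0.9,1,1.1]$, and $k_R=k_\Omega=1$, they allow $c=0.45$, whereas the bound above is about $0.42$. Condition \eqref{eq:gain} reads $c<\frac23$, so Propositions~\ref{prop:ad} and~\ref{prop:rob} cover this case.

\emph{(iii) Small $\sigma$ and $\epsilon$ alone do not make all errors small.} For a constant command and $\Delta=0$, the state $R=R_d$, $\Omega=0$, $\bar J=0$ is an equilibrium under \eqref{eq:rob}. There $\tilde J=J$, whatever $\sigma$ and $\epsilon$ are. Accordingly, the inner sublevel set in the proof of \cite[Prop.~8]{Lee} does not shrink to a point as $\sigma,\epsilon\to0$, although that proof relies on making it small. The proof of Proposition~\ref{prop:rob} has no such step.

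\section{Conclusion}

The adaptive and robust adaptive attitude controllers of~\cite{Lee} have been analyzed with one Lyapunov function and one gain condition. The geometry of $\SO$ enters the two main proofs only through Proposition~\ref{prop:geo}. Without disturbances, the argument gives stability and convergence of $e_R$, and also convergence of $e_\Omega$ when the commanded velocity and acceleration are bounded. With disturbances of known bound, it gives uniform ultimate boundedness from every initial condition.

\begin{thebibliography}{11}

\bibitem{Kod}
D.~E. Koditschek, ``Application of a new Lyapunov function to global adaptive attitude tracking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1988, pp.~63--68.

\bibitem{Wen}
J.~T.-Y. Wen and K.~Kreutz-Delgado, ``The attitude control problem,'' \emph{IEEE Trans. Automatic Control}, vol.~36, no.~10, pp.~1148--1162, 1991.

\bibitem{Bhat}
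S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

\bibitem{Bullo}
F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2005.

\bibitem{Lee}
T.~Lee, ``Robust adaptive geometric tracking controls on SO(3) with an application to the attitude dynamics of a quadrotor UAV,'' arXiv:1108.6031, 2011.

\bibitem{Good}
F.~A. Goodarzi, D.~Lee, and T.~Lee, ``Geometric adaptive tracking control of a quadrotor UAV on SE(3) for agile maneuvers,'' arXiv:1411.2986, 2014.

\bibitem{LCE}
T.~Lee, D.~E. Chang, and Y.~Eun, ``Semi-global attitude controls bypassing the topological obstruction on SO(3),'' arXiv:1708.07649, 2017.

\bibitem{Thapa}
S.~Thapa and H.~Bai, ``Concurrent learning-based inertial parameter estimation and control of quadrotors,'' arXiv:2611.11555, 2026.

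\bibitem{Sanyal}
A.~Sanyal, A.~Fosbury, N.~Chaturvedi, and D.~S. Bernstein, ``Inertia-free spacecraft attitude tracking with disturbance rejection and almost global stabilization,'' \emph{J. Guidance, Control, and Dynamics}, vol.~32, no.~4, pp.~1167--1178, 2009.

\bibitem{Ioannou}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.

\bibitem{Berkane}
S.~Berkane, A.~Abdessameud, and A.~Tayebi, ``On the design of globally exponentially stable hybrid attitude and gyro-bias observers,'' arXiv:1605.05640, 2016.

\end{thebibliography}
\end{document}
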